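# ASP(AC): Tight Complexity Bounds for Safe Non-ground Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** ASP(AC) extends answer set programs with constraints on values computed in semirings. For safe non-ground programs, Eiter and Kiesel placed model checking between $\mathrm{coNP}^{\mathrm{NP}^{\mathrm{PP}}}$ and EXPTIME, and showed that satisfiability and strong equivalence are undecidable. We give matching bounds for all three problems. Model checking is EXPTIME-complete for a fixed, efficiently encoded semiring that we construct. Over the rationals it is $\mathrm{coNP}^{\mathrm{NP}^{\mathrm{PP}}}$-complete, provided that no invented value is inverted. For the other two problems, take any non-trivial computable semiring and a countably infinite domain, and leave infinite sums undefined. Existence of a weak equilibrium model is then $\Sigma^1_1$-complete if the semiring is zerosumfree, and $\Sigma^1_2$-complete otherwise. Existence of a strong equilibrium model is $\Sigma^1_1$-complete. Strong equivalence is $\Pi^1_1$-complete, even in a fragment for which it had been stated to be decidable.

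## 1 Introduction

Answer Set Programming (ASP) owes much of its practical use to constructs that calculate, such as weight constraints (Niemelä et al. 1999) and aggregates (Faber et al. 2011). Eiter and Kiesel (2020) brought many of them into one language, ASP(AC). Its rules may compare a semiring element with the value of a formula of Weighted Logic (Droste and Gastin 2007).

Over efficiently encoded semirings, they determined the complexity of model checking (MC), satisfiability (SAT) and strong equivalence (SE) for variable-free programs. For safe programs with variables, their Theorem 23 and its supplement give the following bounds. MC is in EXPTIME and is $\mathrm{coNP}^{\mathrm{NP}^{\mathrm{PP}}}$-hard, with completeness for the latter class over $\mathbb N$. SAT and SE are undecidable, by reductions over integer matrices and over $\mathbb N$. This leaves open whether MC needs exponential time, which degrees of unsolvability SAT and SE have, and how these depend on the semiring.

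We answer these questions as follows.

- We construct an efficiently encoded semiring over which MC is EXPTIME-complete. The reduction uses a single equation, so the order of the semiring plays no role (Section 4).
- Over $\mathbb Q$, where sums can be exponentially long, we lower the upper bound for MC to the optimal $\mathrm{coNP}^{\mathrm{NP}^{\mathrm{PP}}}$, for programs that do not invert invented values (Section 4 and Appendix A).
- We classify SAT for every non-trivial computable semiring, over an infinite domain and with infinite sums undefined. For weak equilibrium models it is $\Sigma^1_2$-complete if two non-zero elements sum to zero, as in $\mathbb Z$, and $\Sigma^1_1$-complete otherwise, as in $\mathbb N$. For strong equilibrium models it is always $\Sigma^1_1$-complete (Section 5).
- In the same setting, SE is always $\Pi^1_1$-complete. The lower bound needs neither value invention nor constraints in rule heads. This corrects the SE part of Theorem 25 of Eiter and Kiesel (2020) (Section 6).

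## 2 Preliminaries

We recall the language of Eiter and Kiesel (2020). A semiring $\mathcal R=(R,\oplus,\otimes,0,1)$ comes with a strict total order $>$. Throughout, semirings are *non-trivial*, i.e. $0\neq1$. A semiring is *zerosumfree* if $a\oplus b=0$ implies $a=b=0$. The Boolean semiring $\mathbb B$, $\mathbb N$ and the tropical semirings are zerosumfree, while $\mathbb Z$ and $\mathbb Q$ are not.

**Definition 1 (Encodings).** A semiring is *computable* if its carrier is decidable and its operations and order are computable. It is *efficiently encoded* by an injection $e:R\to\mathbb N$ if its operations and order take polynomial time on codes and, for $\|r\|=\log_2e(r)$ and some constant $\kappa$,
$$\|r\oplus r'\|,\ \|r\otimes r'\|\le\|r\|+\|r'\|+\kappa,\qquad \|{-r}\|,\ \|r^{-1}\|\le\|r\|+\kappa .$$
The conditions on inverses apply where the respective operation is invertible.

We fix a non-empty finite family of semirings and a countably infinite decidable domain $\mathcal D$, which contains their carriers as decidable subsets. A variable ranges over the intersection of the carriers in whose place it occurs, and over $\mathcal D$ if there are none. Quantifier-free *weighted formulas* over $\mathcal R$ are given by
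$$\alpha::=k\mid X\mid\phi\mid\alpha\to\alpha\mid\alpha+\alpha\mid\alpha*\alpha\mid-\alpha\mid\alpha^{-1},$$
where $k\in R$ and $\phi$ is a quantifier-free unweighted formula. The last two connectives require $\oplus$ resp. $\otimes$ to be invertible, and $0^{-1}=0$.

Ground formulas are evaluated at a pair $(H,T)$ of sets of ground atoms with $H\subseteq T$. The pair has two worlds, *here* and *there*, with here preceding there.

- An unweighted formula has value $1$ or $0$ according to its truth in Here-and-There (HT) Logic.
- The connectives $+$ and $*$ denote $\oplus$ and $\otimes$.
- The value of $\alpha\to\beta$ is $1$ if $\alpha$ is zero or $\beta$ is non-zero at the current and every later world. Otherwise it is $0$.

An *algebraic constraint* $k\sim\alpha$ or $X\sim\alpha$ holds at a world if the comparison $\sim$ holds at that and every later world. Truth is *persistent*: what holds here also holds there. Evaluation there agrees with evaluation at $(T,T)$.

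The head of a *rule* is an atom, a constraint or $\bot$. Its body consists of possibly negated atoms and constraints. A variable is *local* if it occurs only in weighted formulas, and *global* otherwise. A *ground instance* substitutes values for the global variables, and reads a weighted formula $\alpha$ with local variables $y_1,\dots,y_l$ as the sum $\Sigma y_1\cdots\Sigma y_l\,\alpha$.

Eiter and Kiesel leave infinite sums undefined, without spelling out how this propagates to rules. We use the direct reading that an expression with an undefined part is undefined. Lower bounds that do not depend on this reading are pointed out below.

**Definition 2 (HT-Models).** A sum $\Sigma y\,\beta(y)$ is *defined* at a world if every $\beta(d)$ is defined and only finitely many are non-zero. A program $\Pi$ is *defined* at $(H,T)$ if all sums in its ground instances are defined at both worlds. If in addition all ground instances hold at both worlds, then $(H,T)$ is an *HT-model* of $\Pi$.

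**Definition 3 (Equilibrium Models).** A set $T$ is a *weak equilibrium model* of $\Pi$ if $(T,T)$ is an HT-model and no $(H,T)$ with $H\subsetneq T$ is. We call $T$ *tame* for $\Pi$ if $\Pi$ is defined at $(H,T)$ for all $H\subseteq T$. A *strong equilibrium model* is a tame weak one.

For safety, say that an atom *binds* its local variables, and that constants and $\bot$ bind none. The connectives $\neg\neg$, $-$ and $^{-1}$ preserve the bound set. A sum or disjunction of formulas that bind the same set binds this set, and a product or conjunction binds the union. A formula that binds $\vec Y$ still does so after multiplication or conjunction with any formula whose local variables are among $\vec Y$.

**Definition 4 (Safety).** A rule is *safe* if each of its weighted formulas binds all its local variables, and each global variable $X$ either

1. occurs in a positive body atom, or
2. is the left-hand side of a positive body equation $X=\beta$ and occurs in no weighted formula of the body.

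We call $X$ *invented* if the first condition fails.

In a safe rule, a summand is $0$ unless all local variables take values that occur in $T$. Hence every finite $T$ is tame.

## 3 Computational Complexity

We study the following problems for finite safe programs.

- **MC:** Is a given finite set $T$ an equilibrium model of $\Pi$?
- **SAT:** Does $\Pi$ have an equilibrium model?
- **SE:** Do $\Pi_1\cup\Delta$ and $\Pi_2\cup\Delta$ have the same equilibrium models for every set $\Delta$ of rules?

For MC, weak and strong models coincide. Completeness refers to polynomial-time many-one reductions for MC, and to computable many-one reductions for SAT and SE.

**Theorem 5 (Non-ground Complexity).** *For safe programs under Definitions 2 and 3, the following hold.*

*(i) There is an efficiently encoded, commutative, idempotent semiring over which MC is EXPTIME-complete. Hardness holds for a fixed set $T$ and programs consisting of three facts and one equation.*

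*(ii) Over $\mathbb Q$, MC is $\mathrm{coNP}^{\mathrm{NP}^{\mathrm{PP}}}$-complete for programs in which no invented variable is in the scope of $^{-1}$.*

*(iii) Over any fixed non-empty finite family of computable semirings, SAT for weak equilibrium models is $\Sigma^1_1$-complete if all the semirings are zerosumfree, and $\Sigma^1_2$-complete otherwise. SAT for strong equilibrium models is $\Sigma^1_1$-complete.*

*(iv) Over any such family, SE is $\Pi^1_1$-complete for both kinds of equilibrium models. Hardness holds without invented variables and without constraints in heads.*

## 4 Model Checking

**A hard semiring.** The obstacle to EXPTIME-hardness is the size bound in Definition 1. Sums of exponentially many short terms should retain much information. Yet a product of $n$ binomials, which expands to such a sum, must have a short code. We meet both demands by collapsing every product of two proper sums to a single element.

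Fix a deterministic Turing machine $M$ that accepts an EXPTIME-complete set $L\subseteq\mathbb N$. Let $\pi\ge1$ be a polynomial such that $M$ accepts each $z\in L$, written in binary, within $2^{\pi(|z|)}$ steps. The finite subsets of $\mathbb N$ form a commutative idempotent semiring with
$$U\oplus V=U\cup V,\qquad U\otimes V=\{u+v\mid u\in U,\ v\in V\},$$
zero $\emptyset$ and one $\{0\}$.

**Definition 6 (Overflow).** A finite set $U\subseteq\mathbb N$ *overflows* if

(a) two different pairs $u<u'$ of its elements have the same difference, or

(b) it has elements with $u'-u=4z+1$, where $M$ accepts $z\in\mathbb N$ within $|U|$ steps.

Supersets and translates of overflowing sets overflow. Thus, if $U$ overflows, so does $U\oplus V$, and so does $U\otimes V$ for $V\ne\emptyset$. Moreover $U\otimes\emptyset=\emptyset$. Identifying all overflowing sets with one element $\infty$ is therefore a congruence. Let $\mathcal S$ be the quotient semiring. Neither of its operations is invertible.

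**Proposition 7 (Efficient Encoding).** *$\mathcal S$ is efficiently encodable.*

*Proof.* Write a non-overflowing set $\{u_1<\dots<u_t\}$ as the list of its gaps $u_1,u_2-u_1,\dots,u_t-u_{t-1}$, each in binary and followed by $\#$. Write $\infty$ as $\#$. Let $\lambda(r)$ be the length of the word for $r$. To obtain $e(r)$, use two bits per letter and prefix a $1$. Then $2\lambda(r)\le\|r\|<2\lambda(r)+1$. Order $\mathcal S$ by codes.

We claim that $\lambda(r\odot r')\le\lambda(r)+\lambda(r')+1$ for both operations $\odot$, which gives $\kappa=3$. This is clear if the result is $\infty$ or $\emptyset$. Otherwise both arguments are non-overflowing sets $U,V$.

In $U\cup V$, the gap preceding an element is at most its gap in whichever of $U,V$ it came from. This proves the claim for $\oplus$.

For $\otimes$, suppose that $U$ contains $u<u'$ and $V$ contains $v<v'$. Then the pairs $(u+v,u'+v)$ and $(u+v',u'+v')$ make $U\otimes V$ overflow. So one factor is a singleton $\{v\}$. Multiplying by it only adds $v$ to the first gap, which lengthens the word by at most the binary length of $v$.

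A set with a word of length $\lambda$ has at most $\lambda$ elements, each of at most $\lambda$ bits. Hence unions, sumsets and both overflow conditions are computable in polynomial time. ∎

*Proof of Theorem 5(i).* Membership holds for all efficiently encoded semirings (Eiter and Kiesel 2020, Theorem 23). For hardness, given $z$, put $m=\pi(|z|)$, $N=2^m$, $K=4(z+1)$ and
$$U_z=\{4z+1\}\cup\{K(i+Ni^2)\mid 0\le i<N\}.$$
The use of a parabola to obtain distinct differences goes back to Erdős and Turán (1941). The positive differences in $U_z$ are of three kinds.

- The numbers $K\big((i-j)+N(i^2-j^2)\big)$ for $i>j$ are divisible by $4$. As $0<i-j<N$, such a number determines $i-j$ and $i^2-j^2$, hence $i$ and $j$.
- The numbers $K(i+Ni^2)-(4z+1)$ for $i\ge1$ are distinct and congruent to $3$ modulo $4$.
- The remaining difference is $4z+1$.

Thus (a) fails, and (b) holds iff $M$ accepts $z$ within $N+1$ steps. So $U_z$ overflows iff $z\in L$.

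Abbreviate $\phi*\{t\}+\neg\phi$ by $[\phi,t]$. At $(T,T)$ this has value $\{t\}$ if $\phi$ is true, and $\{0\}$ otherwise. Let
$$\alpha=\prod_{j<m}v(Y_j)*\Big(\{4z+1\}+\prod_{j<m}[o(Y_j),K2^j]*\prod_{j,k<m}[o(Y_j)\wedge o(Y_k),KN2^{j+k}]\Big),$$
where the products are written out with $*$. For two distinct constants $d,d'$, let $T=\{v(d),v(d'),o(d')\}$. Let $\Pi_z$ consist of these three facts and the rule $(\infty=\alpha)\leftarrow$. This program is safe and computable in polynomial time.

Read $d,d'$ as the bits $0,1$. An assignment of bits to the $Y_j$ represents a number $i<N$, and its summand is the class of $\{4z+1,\,K(i+Ni^2)\}$. All other summands are zero. The whole sum is therefore the class of $U_z$. Since every proper subset of $T$ violates a fact, $T$ is an equilibrium model iff $z\in L$. ∎

**The rationals.** Sums over $\mathbb Q$ can also have exponentially many bits, but their signs can be found without writing them down. Appendix A uses this to prove Theorem 5(ii).

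## 5 Satisfiability

**Upper bounds.** We first show that, without cancellation, passing from $T$ to a subset cannot make a sum infinite.

**Lemma 8 (Zerosumfree Semirings).** *If all semirings are zerosumfree and $\Pi$ is defined at $(T,T)$, then $T$ is tame. Hence weak and strong equilibrium models coincide.*

*Proof.* Fix $H\subseteq T$. We claim that a ground quantifier-free weighted formula with value $0$ there has value $0$ here. This holds for constants, and by persistence for unweighted formulas and implications. The connective $-$ is unavailable, as the semiring is non-trivial and zerosumfree.

Suppose first that $^{-1}$ does not occur. Write $x\preceq y$ if $x\oplus z=y$ for some $z$. Both operations are monotone for $\preceq$, and $0\preceq1$. By induction, the value here is $\preceq$ the value there. Since $x\preceq0$ implies $x=0$, the claim follows.

If $^{-1}$ occurs, then the semiring has no zero divisors. So a sum is zero iff both arguments are, a product is zero iff one argument is, and an inverse is zero iff its argument is. The claim again follows by induction.

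Now proceed outwards through the quantifiers. The non-zero summands of $\Sigma y\,\beta$ here are among those there, so the sum is defined here. If it is $0$ there, then all its summands are $0$ at both worlds. ∎

Next we show that compactness applies to tame sets, even in the presence of cancellation. Fix $T$, and let $\mu$ be the measure on subsets $H\subseteq T$ that includes each atom independently with probability $1/2$. A function $F:2^T\to R$ has *degree at most $m$* if it is a finite sum of functions that each depend on at most $m$ atoms. The next lemma adapts the Schwartz–Zippel bound for the Boolean cube.

**Lemma 9 (Density).** *If $F$ has degree at most $m$ and is not identically $0$, then $\mu\{H\mid F(H)\ne0\}\ge2^{-m}$.*

*Proof.* Let $G$ be the abelian group of elements of $R$ that have an additive inverse. If a finite sum is $0$, all its terms lie in $G$. So if some summand of $F$ takes a value outside $G$, then $F\neq0$ on a set of measure at least $2^{-m}$.

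Otherwise, Möbius inversion of each summand gives $F(H)=\bigoplus_{A\subseteq H}c_A$ with $c_A\in G$. Only finitely many $c_A$ are non-zero, and these have $|A|\le m$. Choose an inclusion-maximal $A$ with $c_A\ne0$. For every $H_0\subseteq T\setminus A$,
$$\bigoplus_{B\subseteq A}(-1)^{|A\setminus B|}F(H_0\cup B)=\bigoplus_{A\subseteq A'\subseteq A\cup H_0}c_{A'}=c_A\ne0 .$$
Thus $F$ is non-zero at one of the $2^{|A|}$ sets $H_0\cup B$. ∎

Consider a sum $\Sigma y_1\cdots\Sigma y_l\,\alpha$ in a ground instance. For a tuple $\xi$ of values for $y_1,\dots,y_j$, let $F_\xi(H)$ be the value here, at $(H,T)$, of the remaining sum over $y_{j+1},\dots,y_l$.

A *cut-off* $E$ assigns to every such sum and every $\xi$ with $j<l$ a finite set $E(\xi)$ of values for $y_{j+1}$. Put
$$F^E_\xi=F_\xi\quad(j=l),\qquad F^E_\xi=\bigoplus_{d\in E(\xi)}F^E_{\xi d}\quad(j<l).$$
Each $F^E_\xi$ depends on finitely many atoms, which can be listed using $E$. Call $E$ *exact* for $T$ if $F^E_{\xi d}$ is identically $0$ on $2^T$ whenever $d\notin E(\xi)$. This is an arithmetical condition on $\Pi$, $T$ and $E$.

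**Lemma 10 (Tameness).** *$T$ is tame iff it has an exact cut-off. For an exact $E$, we have $F_\xi=F_\xi^E$ for all $\xi$.*

*Proof.* If $E$ is exact, downward induction on $j$ shows that $F_\xi$ is defined everywhere and equals $F^E_\xi$. The values there are the values $F_\xi(T)$, so $T$ is tame.

Conversely, let $T$ be tame and let $\alpha$ contain $m$ atom occurrences. We show by downward induction that $F_\xi$ has degree at most $m$. This is clear for $j=l$. For $j<l$, let $E(\xi)$ be the set of all $d$ such that $F_{\xi d}$ is not identically $0$.

By Lemma 9, each set $\{H\mid F_{\xi d}(H)\neq0\}$ with $d\in E(\xi)$ has measure at least $2^{-m}$. If $E(\xi)$ were infinite, the limit superior of these sets would also have measure at least $2^{-m}$. Some $H$ would then lie in infinitely many of them, and $F_\xi(H)$ would be undefined. So $E(\xi)$ is finite and $F_\xi$ has degree at most $m$. The resulting cut-off satisfies $F^E_\xi=F_\xi$ and is exact. ∎

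**Proposition 11 (Upper Bounds).** *Over computable semirings, being an HT-model and being tame are $\Delta^1_1$ conditions. SAT is in $\Sigma^1_2$ for weak and in $\Sigma^1_1$ for strong equilibrium models.*

*Proof.* Given $\Pi$ and $(H,T)$, consider the table of the values of all sums and inner sums at both worlds, with "undefined" as a possible entry. It is the unique solution of an arithmetical condition, namely the evaluation rules. Being an HT-model is arithmetical in this table. We may quantify over the table existentially or universally, so the condition is $\Delta^1_1$. Consequently, weak SAT is in $\Sigma^1_2$ and tameness is in $\Pi^1_1$. By Lemma 10, tameness is also in $\Sigma^1_1$.

Given an exact cut-off, each ground instance defines a clopen subset of the compact space $2^T$. Hence a strong equilibrium model exists iff there are $T$ and $E$ such that

1. $E$ is exact for $T$;
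2. all ground instances hold at $(T,T)$; and
3. for each $A\in T$ there are finitely many ground instances that no $(H,T)$ with $H\subseteq T\setminus\{A\}$ satisfies together.

Here sums are evaluated using $E$. All three conditions are arithmetical. ∎

**Lower bounds.** From now on, all constraints are over one arbitrary semiring $\mathcal R$ of the family. We use deterministic register machines with oracles $\varphi,\psi:\mathbb N\to\mathbb N$. They start at instruction $0$ with all registers zero. By Kleene's normal form theorem (Rogers 1967, Chapter 16), the sets
$$A_1=\{M\mid\exists\varphi:\ M^\varphi\text{ does not stop}\},\qquad A_2=\{M\mid\exists\varphi\,\forall\psi:\ M^{\varphi,\psi}\text{ stops}\}$$
are $\Sigma^1_1$-complete and $\Sigma^1_2$-complete, respectively.

Fix a constant $c$. Let $\vec X$ have one variable per register, and let $\vec X[t]$ be $\vec X$ with $X_i$ replaced by $t$. The program $P_M$ contains the fact $q_0(c,\dots,c)$ and the following rules for each instruction $\ell$.

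| Instruction $\ell$ | Rules |
|---|---|
| increment register $i$, go to $\ell'$ | $q_{\ell'}(\vec X[Y])\leftarrow q_\ell(\vec X),s(X_i,Y)$ |
| if register $i$ is zero go to $\ell'$, else decrement it and go to $\ell''$ | $q_{\ell'}(\vec X[c])\leftarrow q_\ell(\vec X[c])$ and $q_{\ell''}(\vec X[Y])\leftarrow q_\ell(\vec X),s(Y,X_i)$ |
| apply $\varphi$ to register $i$, go to $\ell'$ | $q_{\ell'}(\vec X[Y])\leftarrow q_\ell(\vec X),f(X_i,Y)$ |
| apply $\psi$ to register $i$, go to $\ell'$ | $q_{\ell'}(\vec X[Y])\leftarrow q_\ell(\vec X),g(X_i,Y)$ |
| stop | $\mathit{halt}\leftarrow q_\ell(\vec X)$ |

A *chain* is a sequence $d_0=c,d_1,d_2,\dots$ of distinct domain elements. Given a chain, put
$$B_\varphi=\{n(d_i),\ s(d_i,d_{i+1}),\ f(d_i,d_{\varphi(i)})\mid i\in\mathbb N\},\qquad G_\psi=\{g(d_i,d_{\psi(i)})\mid i\in\mathbb N\}.$$

**Lemma 12 (Simulation).** *The closure of $B_\varphi\cup G_\psi$ under $P_M$ contains $\mathit{halt}$ iff $M^{\varphi,\psi}$ stops. If $M$ does not use $\psi$, the same holds without $G_\psi$.*

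*Proof.* Represent a register content $j$ by $d_j$. The fact in $P_M$ represents the initial configuration. From the atom for a configuration, the rules derive exactly the atom for its successor, or $\mathit{halt}$ at a stop instruction. ∎

The following two programs produce a chain and an oracle:
$$\begin{aligned}
\mathit{Num}:\quad& n(c)\leftarrow;\qquad n(Y)\leftarrow s(X,Y);\qquad \mathit{lt}(X,Y)\leftarrow s(X,Y);\\
&\mathit{lt}(X,Z)\leftarrow \mathit{lt}(X,Y),s(Y,Z);\qquad \bot\leftarrow \mathit{lt}(X,X)\\[3pt]
\mathit{Guess}:\quad& (1=s(X,Y))\leftarrow n(X);\qquad (1=f(X,Y))\leftarrow n(X);\\
&\bot\leftarrow f(X,Y),\neg n(Y).
\end{aligned}$$
Let $\mathit{Base}$ be their union. By the *$nsf$-part* of a set we mean its atoms with predicate $n$, $s$ or $f$.

**Lemma 13 (Chains).** *Let $\Pi=\mathit{Base}\cup\Pi'$, where $n,s,f$ occur in no head and in no constraint of $\Pi'$.*

*(a) The $nsf$-part of every weak equilibrium model of $\Pi$ is $B_\varphi$ for some chain and some $\varphi$.*

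*(b) If the $nsf$-part of $T$ is $B_\varphi$ and $(H,T)$ is an HT-model of $\Pi$, then $B_\varphi\subseteq H$.*

*Proof.* (a) Let $T$ be a weak equilibrium model. A sum without non-zero summands is $0\neq1$. So, starting from $d_0=c$, we can choose $d_{i+1}$ and $e_i$ such that $n(d_i)$, $s(d_i,d_{i+1})$ and $f(d_i,e_i)$ are in $T$. The rules for $\mathit{lt}$ make the $d_i$ distinct.

Obtain $H$ from $T$ by deleting the rest of the $nsf$-part. Then $\Pi$ is defined at $(H,T)$: the sums in $\mathit{Guess}$ have at most one non-zero summand here, and all other sums are unchanged. The rules whose heads mention $n$, $s$ or $f$ hold by construction. For any other rule, a body that holds here holds there. Its head then holds there, and hence here.

So $(H,T)$ is an HT-model, which forces $H=T$. By the last rule of $\mathit{Guess}$, each $e_i$ is some $d_{\varphi(i)}$.

(b) We have $n(d_0)\in H$. If $n(d_i)\in H$, the two equations force $s(d_i,d_{i+1})$ and $f(d_i,d_{\varphi(i)})$ into $H$, and hence also $n(d_{i+1})$. ∎

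Below, a *definite* rule is one whose head and body consist of atoms only.

**Proposition 14 (First Level).** *SAT over $\mathcal R$ is $\Sigma^1_1$-hard for both kinds of equilibrium models.*

*Proof.* For a machine $M$ with one oracle, take $\mathit{Base}\cup P_M\cup\{\bot\leftarrow\mathit{halt}\}$. A weak equilibrium model contains some $B_\varphi$, is closed under $P_M$ and omits $\mathit{halt}$. Thus $M\in A_1$ by Lemma 12.

Conversely, let $\varphi$ witness $M\in A_1$. Choose any chain, and let $T$ be the closure of $B_\varphi$ under the definite rules. Then $(T,T)$ is an HT-model. The set $T$ is tame, since each sum has at most one non-zero summand. It is minimal by Lemma 13(b). ∎

Cancellation allows a rule to ask whether some atom of $T$ is missing from $H$. We combine this with the saturation technique of Eiter and Gottlob (1995) to quantify over all functions $\psi$.

**Proposition 15 (Second Level).** *If $\mathcal R$ is not zerosumfree, SAT for weak equilibrium models is $\Sigma^1_2$-hard.*

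*Proof.* Choose $a,b$ with $a\oplus b=0$ and $a\ne0$. Let $\Pi$ consist of $\mathit{Base}$, $P_M$ and the safe rules
$$\begin{aligned}
(1=g(X,Y)\vee h(X,Y))&\leftarrow n(X),n(Y)&&(1)\\
g(X,Y)&\leftarrow\mathit{halt},n(X),n(Y)&&(2)\\
h(X,Y)&\leftarrow\mathit{halt},n(X),n(Y)&&(3)\\
\mathit{halt}&\leftarrow n(X),\ 0=\neg\neg h(X,Y)*a+h(X,Y)*b&&(4)\\
\bot&\leftarrow\neg\mathit{halt}.&&(5)
\end{aligned}$$
In (4), $Y$ is local. Every summand is $0$ there. Here, the summand for $X=x$, $Y=y$ is $a$ if $h(x,y)\in T\setminus H$, and $0$ otherwise. We show that $\Pi$ has a weak equilibrium model iff $M\in A_2$.

Let $\varphi$ witness $M\in A_2$. Choose any chain, and let $T$ be the closure of $B_\varphi\cup\{\mathit{halt}\}$ under the definite rules. Then $(T,T)$ is an HT-model. Consider any HT-model $(H,T)$. By Lemma 13(b), $B_\varphi\subseteq H$.

Suppose that $\mathit{halt}\notin H$. By (4), for every $i$ some atom $h(d_i,d_j)$ is missing from $H$. Let $\psi(i)$ be such a $j$. Rule (1) gives $G_\psi\subseteq H$. Since $M^{\varphi,\psi}$ stops, Lemma 12 gives $\mathit{halt}\in H$, a contradiction. So $\mathit{halt}\in H$. As $H$ is closed under the definite rules, $H=T$.

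Conversely, let $T$ be a weak equilibrium model, and let $B_\varphi$ be its $nsf$-part. By (5), (2) and (3), $T$ contains $\mathit{halt}$ and all atoms $g(d_i,d_j)$ and $h(d_i,d_j)$. Suppose that $M^{\varphi,\psi}$ does not stop for some $\psi$. Let $H$ consist of

- the closure of $B_\varphi\cup G_\psi$ under the definite rules of $\mathit{Num}\cup P_M$, and
- all $h$-atoms of $T$ except the atoms $h(d_i,d_{\psi(i)})$.

Then $H\subseteq T$, and $\mathit{halt}\notin H$ by Lemma 12. Every sum has at most one non-zero summand here, so $\Pi$ is defined at $(H,T)$. The pair satisfies $\mathit{Base}$, $P_M$ and (1) by construction. The bodies of (2) and (3) are false here. So is the body of (4), because its sum is $a\ne0$ for every $X=d_i$. Rule (5) holds as $\mathit{halt}\in T$. This contradicts the minimality of $T$, so $M\in A_2$. ∎

Theorem 5(iii) follows from Lemma 8 and Propositions 11, 14 and 15.

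The last proof never discards a pair for being undefined. It therefore remains valid if infinite sums are given values in any way. Note also that, as $\Sigma^1_1\neq\Sigma^1_2$, no computable translation of safe programs over $\mathbb Z$ into safe programs over $\mathbb N$ preserves the existence of weak equilibrium models.

## 6 Program Equivalence

For the weak semantics, let $\mathrm{Mod}(\Pi)$ be the set of HT-models of $\Pi$. For the strong semantics, keep only those $(H,T)$ with tame $T$. The following characterisation is due to Lifschitz et al. (2001) for ordinary programs, and to Eiter and Kiesel (2020) for ASP(AC). We repeat the argument to account for tameness.

**Lemma 16 (Characterisation).** *$\Pi_1$ and $\Pi_2$ are strongly equivalent iff $\mathrm{Mod}(\Pi_1)=\mathrm{Mod}(\Pi_2)$.*

*Proof.* We have $\mathrm{Mod}(\Pi\cup\Delta)=\mathrm{Mod}(\Pi)\cap\mathrm{Mod}(\Delta)$. Moreover, $T$ is an equilibrium model of $\Pi$ iff $(T,T)$ is the one and only member of $\mathrm{Mod}(\Pi)$ with second component $T$. This proves sufficiency.

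For necessity, if some $(T,T)$ belongs to just one of the two sets, then the facts $T$ separate the programs. Otherwise, suppose that $(H,T)\in\mathrm{Mod}(\Pi_1)\setminus\mathrm{Mod}(\Pi_2)$. Then $(T,T)$ belongs to both sets. Let $\Delta=H\cup\{A\leftarrow B\mid A,B\in T\setminus H\}$. Its only HT-models with second component $T$ are $(H,T)$ and $(T,T)$. So $T$ is an equilibrium model of $\Pi_2\cup\Delta$ but not of $\Pi_1\cup\Delta$. ∎

*Proof of Theorem 5(iv).* Membership in $\Pi^1_1$ follows from Lemma 16 and Proposition 11. For hardness, let $M$ have one oracle, and let $\Theta_M$ consist of $\mathit{Num}$, $P_M$, $\bot\leftarrow\mathit{halt}$ and
$$\begin{aligned}
\bot&\leftarrow n(X),\ 0=s(X,Y)&&(6)\\
p(X,c)&\leftarrow n(X)&&(7)\\
\bot&\leftarrow n(X),\ \neg(0=p(X,Y)),\ \neg(0\ne p(X,Y))&&(8)\\
f(X,Y)&\leftarrow p(X,Y),s(Y,Z),\neg p(X,Z).&&(9)
\end{aligned}$$
Rule (8) holds whenever its sum is defined. Its purpose is to force this sum to be finite.

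Suppose that $(T,T)$ is an HT-model. By $\mathit{Num}$ and (6), there is a chain with $n(d_i),s(d_i,d_{i+1})\in T$ for all $i$. For each $i$, the set $\{j\mid p(d_i,d_j)\in T\}$ contains $0$ by (7) and is finite by (8). Let $\varphi(i)$ be its maximum. Then (9) gives $B_\varphi\subseteq T$. As $\mathit{halt}\notin T$, Lemma 12 shows that $M\in A_1$.

Conversely, let $\varphi$ witness $M\in A_1$. Let $T$ be the closure of $B_\varphi\cup\{p(d_i,d_j)\mid j\le\varphi(i)\}$ under the definite rules. Then $T$ is tame and $(T,T)$ is an HT-model.

Thus $\mathrm{Mod}(\Theta_M)=\emptyset$ iff $M\notin A_1$. By Lemma 16, this is the case iff $\Theta_M$ is strongly equivalent to $\{\bot\leftarrow\}$. ∎

**The domain restricted fragment.** Theorem 25 of Eiter and Kiesel (2020) states that SAT and SE are decidable for safe programs over computable semirings, if there is no value invention and all head constraints are domain restricted. The programs $\Theta_M$ meet these conditions, so the statement about SE is incorrect. Its proof grounds a program over its own constants, but a context $\Delta$ can supply further ones. Our argument does not affect the statement about SAT.

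The failure is not caused by infinite sums or infinite contexts.

**Proposition 17 (Finite Witnesses).** *Over every semiring, SE is undecidable for safe programs without invented variables and without constraints in heads. This holds however infinite sums are treated, and also if only finite contexts and finite interpretations are admitted.*

*Proof.* Consider oracle-free machines with an accepting and a rejecting stop instruction. The machines that accept and those that reject are recursively inseparable. Build $P_M$ with a rule for $\mathit{halt}$ only at the rejecting instruction. Add $\bot\leftarrow\mathit{halt}$ and, for each instruction $\ell$ that increments a register $i$, the rule
$$\bot\leftarrow q_\ell(\vec X),\ 0=s(X_i,Y).$$
Call the result $\Theta'_M$.

Suppose that $M$ accepts, and let $t$ be the largest register content in its run. Let $T$ consist of the atoms $s(d_j,d_{j+1})$ for $j<t$ and the atoms for the configurations of the run. This finite set is an equilibrium model of $\Theta'_M\cup T$. So $\Theta'_M$ is not strongly equivalent to $\{\bot\leftarrow\}$.

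Suppose that $M$ rejects and that some $(T,T)$ satisfies $\Theta'_M$. Follow the run, starting with $d_0=c$. When a register is first incremented from $j$ to $j+1$, the added rule provides an element $d_{j+1}$ with $s(d_j,d_{j+1})\in T$. This uses only that a sum of zeros is $0$. By induction, $T$ contains the atom for each configuration of the run, whether or not the $d_j$ are distinct. Hence $\mathit{halt}\in T$, a contradiction. So $\Theta'_M$ has no model and is strongly equivalent to $\{\bot\leftarrow\}$.

A decision procedure for SE would therefore separate the two sets of machines. ∎

## 7 Related Work & Conclusion

The closest work is that of Eiter and Kiesel (2020), discussed above. Several other lines of research bear on our results.

- *Semiring complexity.* Eiter and Kiesel (2023) study sum-of-products problems through semiring Turing machines, and Badia et al. (2025) give a logical characterisation of an amended model. Their focus is on computing semiring values. Theorem 5(i) determines the worst case of a decision problem under the size bound of Definition 1.
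- *Programs with function symbols.* Stable model existence is $\Sigma^1_1$-complete for normal programs (Marek et al. 1994), and disjunction does not raise this level (Eiter and Gottlob 1997). Proposition 14 and the compactness step in Proposition 11 follow this line. Lemmas 8–10 make compactness available for nested semiring sums, and Proposition 15 shows where it fails.
- *Circumscription.* Schlipf (1987) showed that the existence of a countably infinite minimal model of a first-order sentence is $\Sigma^1_2$-complete. We reach this level with safe rules, and identify the semirings for which this is possible.
- *Non-ground equivalence.* For function-free disjunctive programs, SE is coNEXPTIME-complete (Eiter et al. 2005). Local variables make the difference in Section 6, as they let a rule demand the existence of a successor.
- *Rational weighted counting.* Counting with rational weights is studied by de Campos et al. (2017), and the sign of exponentially long rational sums by Meiburg (2026, Appendix K). We claim no priority for Lemma I below. Our contribution there is the resulting bound for MC.

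**Summary & Outlook.** The EXPTIME bound for model checking is optimal for efficiently encoded semirings in general. Over computable semirings and with infinite sums undefined, satisfiability and strong equivalence are complete for levels of the analytical hierarchy. The only property of the semiring that affects the level is whether it is zerosumfree.

The semiring $\mathcal S$ was built for the purpose, and it would be interesting to know whether a semiring used in applications is equally hard. The exact complexity of MC over $\mathbb Q$ with inverses of invented values also remains open.

## Appendix A Proofs and additional details

We prove Theorem 5(ii). "Exponential" means $2^{\mathrm{poly}}$ in the input size. We use standard fingerprinting: exponentially many non-zero integers of exponential length have only exponentially many prime divisors. So a random prime of sufficiently large polynomial length divides none of them, except with exponentially small probability. Such a prime can be sampled in polynomial time with exponentially small failure probability.

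A *succinct sum* is a Boolean circuit that maps each $u\in\{0,1\}^m$ to integers $a_u$ and $b_u\ge1$. Its value is $S=\sum_ua_u/b_u$.

**Lemma I (Signs).** *The sign of a succinct sum is computable with bounded error in randomised polynomial time with a #P oracle.*

*Proof.* Let $N=2^m$, and let $|a_u|,b_u\le2^n$ with $n$ polynomial. Put $F_j=\sum_u\lfloor2^ja_u/b_u\rfloor$. Then
$$2^jS-N<F_j\le2^jS,\qquad 0\le F_{j+1}-2F_j\le N.$$
Call $j$ *small* if $|F_j|\le N$. If $j$ is not small, then $F_j$ has the sign of $S$. If $S=0$, every $j$ is small. If $S\ne0$, then $|S|\ge2^{-nN}$, so $J=nN+m+1$ is not small. Note that $J$ has polynomial length.

For $j$ and $p$ in binary, we have
$$\lfloor2^ja/b\rfloor\equiv\big\lfloor(2^ja\bmod bp)/b\big\rfloor\pmod p.$$
The right-hand side is computable in polynomial time by repeated squaring. So one oracle call gives $F_j\bmod p$.

Choose a random prime $p>6N$. With high probability, it divides none of the non-zero integers $F_j-t$ with $j\le J$ and $|t|\le3N$. Then $F_j\bmod p$ tells us whether $|F_j|\le3N$, and in that case determines $F_j$.

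Compute $F_0$ exactly with the oracle. If $0$ is not small, return the sign of $F_0$. If $J$ is small, return $0$. Otherwise use binary search, keeping the lower end small and the upper end not small. This finds a small $j$ such that $j+1$ is not small. Then $|F_{j+1}|\le3N$, so we can recover $F_{j+1}$ and return its sign. ∎

**Lemma II (Violations).** *Let $r$ be a safe rule over $\mathbb Q$ with no invented variable in the scope of $^{-1}$, and let $H\subseteq T$ be finite. Let $\xi$ assign values occurring in $T$ to the non-invented global variables. Deciding whether $\xi$ extends to an instance of $r$ violated at $(H,T)$ is in $\mathrm{BPP}^{\#\mathrm P}$.*

*Proof.* Local variables need only range over values occurring in $T$. Hence, at either world, the value of a weighted formula without invented variables is a succinct sum. This covers all weighted formulas of the body.

The body of a violated instance holds there. So each invented variable $X_i$ must take the value $S_i$ that the right-hand side of its defining equation has there, and only one extension of $\xi$ needs to be checked. By Lemma I, we can compare the $S_i$ with the rationals in $T$ and evaluate every body constraint. After these comparisons, any atom of $r$ can be evaluated in polynomial time, given values from $T$ for its local variables.

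It remains to evaluate a head constraint with weighted formula $\alpha$. Consider the values of all subformulas of $\alpha$, at both worlds and for all relevant assignments $\vec y$ to the local variables. These are exponentially many rationals of at most exponential length. Choose a random prime $p$. With high probability, it divides none of their denominators or non-zero numerators, and no denominator $b_u$ in any $S_i$.

Compute the residues $S_i\bmod p$ with the oracle. Given these and $\vec y$, the residues of all subformulas can be computed bottom-up in polynomial time. Subformulas of the form $\beta^{-1}$ contain no invented variable and are evaluated exactly. A value is zero iff its residue is, so we obtain the exact value of each implication. As $p$ and the residues are short, this computation can be built into a circuit with input $\vec y$.

For given $\vec y$ and a given world, $\alpha$ thus becomes an expression in $+$, $*$ and $-$ whose leaves are short rationals or values $S_i$. Write each such $S_i$ as the average of $2^ma_u/b_u$ over $u\in\{0,1\}^m$, with an independent $u$ for each leaf occurrence. The expression is affine in each leaf occurrence. Its value is therefore the average of the values obtained from all choices of the $u$'s. Summing over $\vec y$ gives a succinct sum, which Lemma I compares with the left-hand side of the constraint.

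There are polynomially many randomised steps, so amplification bounds the total error. ∎

*Proof of Theorem 5(ii).* The set $T$ is an equilibrium model iff no instance is violated at $(T,T)$ and, for every $H\subsetneq T$, some instance is violated at $(H,T)$. By Lemma II, this has the form $\forall x\,\exists y\,Q(x,y)$, where $x,y$ have polynomial length and $Q\in\mathrm{BPP}^{\#\mathrm P}$.

We remove the randomness with the shifts of Lautemann (1983). Amplify the algorithm for $Q$ so that it uses $\ell\ge2$ random bits, and so that the set $G\subseteq\{0,1\}^\ell$ of strings that are correct for all $x,y$ simultaneously has density above $1-1/(2\ell)$. Two union bounds give the following.

- For all $\rho_1,\dots,\rho_\ell$, there is a $\rho$ such that every $\rho\mathbin{\mathrm{xor}}\rho_i$ is in $G$.
- There are $\rho_1,\dots,\rho_\ell$ such that, for every $\rho$, some $\rho\mathbin{\mathrm{xor}}\rho_i$ is in $G$. Indeed, a random choice fails with probability at most $2^\ell(2\ell)^{-\ell}<1$.

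Hence $\forall x\,\exists y\,Q(x,y)$ is equivalent to
$$\forall x,\rho_1,\dots,\rho_\ell\ \ \exists y,\rho:\quad\text{the algorithm accepts }(x,y)\text{ with each string }\rho\mathbin{\mathrm{xor}}\rho_i .$$
The inner condition is in $\mathrm P^{\#\mathrm P}=\mathrm P^{\mathrm{PP}}$, which proves membership.

For hardness, we use the reduction from AE-MAJSAT in the supplement of Eiter and Kiesel (2020, Theorem 23). It has no invented variables. Its constraints are Boolean disjunctions and conjunctions of atoms in heads, and counts of satisfying assignments in bodies. Write the former as $1=\phi$ with an unweighted formula $\phi$. All constraints then keep their meaning over $\mathbb Q$. ∎
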